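\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\E}{\mathbb E}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\begin{document}

\title{Instability of Conditional Double Markovity\\ with a Fixed Qutrit Overlap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A quantum state is double Markov if $I(A;C\mid BD)=I(A;B\mid CD)=0$.
Hayashi and Zhao showed that such a state has a sufficient algebra
common to the regions $BD$ and $CD$. We ask whether a state that
nearly satisfies both conditions is near one that satisfies them
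exactly with the same overlap $D$.

The answer is negative when $A$ and $D$ are qutrits. We construct
states with $B$ and $C$ of dimension $N$ for which one conditional
mutual information is zero and the other is
$O(\log\log N/\log N)$. Either condition alone can be enforced at
vanishing cost, but every double Markov state with the same $D$ is
at trace distance more than $1/70$. The bound survives enlarging
$A,B,C$ and giving $B$ and $C$ any shared ancilla. A smaller positive
bound holds when $A$ is one classical bit. The proof uses a
rigidity theorem for the blocks of the common algebra that have the
largest possible dimension, which is that of $D$.

In the qutrit examples, $A$ and $D$ have equal dimension and both
$I(A;BD)$ and $I(A;CD)$ approach their maximum. In this regime the
threshold is sharp: rounding fails in every dimension at least
three, and for qubits it is possible uniformly in $B$ and $C$ if
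these two systems may be enlarged.
\end{abstract}

\section{Introduction}\label{sec:intro}
\subsection{Exact and approximate double Markovity}
A state $\rho_{ABCD}$ is \emph{double Markov} if
\begin{equation}
 I(A;C\mid BD)_\rho=I(A;B\mid CD)_\rho=0.
 \label{eq:DM}
\end{equation}
Each of the regions $BD$ and $CD$ then holds everything that $BCD$
knows about $A$. For classical variables, the conditional law of $A$
is a label that both regions can compute. Hayashi and Zhao obtained
quantum versions of this fact for trivial $D$ and for faithful
states \cite{HZ1}, and then treated all finite-dimensional states
\cite{HZ2}. In general the label becomes a direct sum of matrix
algebras, the common sufficient algebra, which can be realized on
either region.

Their results are exact. They point out that an approximate theory
would need to keep track of the algebra together with its two
realizations \cite[Section~V]{HZ2}. The strongest form of such a
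theory would round a state with small conditional mutual
informations to a nearby double Markov state. Compactness gives
such a rounding when all four dimensions are fixed. For classical
variables it is enough to fix the alphabet of $A$. One quantizes the
conditional laws given $BD$ and given $CD$ on a randomly shifted
grid, and discards the outcomes where the two results differ.

For quantum states, even one small conditional mutual information
need not imply closeness to a Markov chain when the dimensions grow
\cite{ILW,CSW}, although it does imply approximate recovery
\cite{FR}. Related questions on approximate fixed points and almost
idempotent channels are studied in \cite{SBD,LLR}. Our question is
different. We fix both $A$ and the overlap $D$, and we consider
states for which each condition in \eqref{eq:DM} can be enforced
separately at small cost. Can the two be enforced together?

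\subsection{Blocks that fill the overlap}
Theorem~\ref{thm:main} shows that they cannot. For every $m\geq3$ it
gives states with $A,D$ of dimension $m$ and $B,C$ of dimension
$N\to\infty$ such that
\[
 I(A;C\mid BD)=0,\qquad
 I(A;B\mid CD)=O\Bigl(\frac{\log\log N}{\log N}\Bigr).
\]
Their trace distance from the double Markov states with the same $D$
is at least any prescribed constant below
\begin{equation}
 \delta_m:=\frac{m-2\sqrt{m-1}}{m(m+1)}.
 \label{eq:delta}
\end{equation}
Here $\delta_3>1/70$. Additional levels in $A,B,C$ do not affect the
bound, and neither does randomness or entanglement shared by $B$ and
$C$.

The starting point is Theorem~\ref{thm:blocks}. No block of the
common algebra is larger than $D$, so the dimension criterion in
\cite[Theorem~2]{HZ2} is always met. This is a form of the quantum
Singleton bound \cite{Rains,Gottesman}. In the equality case we show
that the encoding unitary has its entries in an algebra on $B$ all
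of whose unitaries can be undone on $C$.
Theorem~\ref{thm:lower} turns this exact symmetry into a spectral
lower bound on the distance to double Markov states. We apply the
bound to a noisy, higher-dimensional version of the four-qubit
example in \cite{HZ2}.

Three further statements mark the limits of the example.
\begin{itemize}
 \item The system $A$ can be one classical bit. The nonzero
 conditional mutual information is then $O(1/\log N)$, and the
 distance stays above a positive constant
 (Proposition~\ref{prop:bit}).
 \item If $A$ and $D$ are qubits and both $I(A;BD)$ and $I(A;CD)$
 tend to their maximum, rounding is possible after enlarging $B$
 and $C$, uniformly in their dimensions
 (Proposition~\ref{prop:qubit}).
 \item The overlap must be kept fixed. The states of
 Theorem~\ref{thm:main} can be rounded if $D$ may be enlarged
 without bound (Remark~\ref{rem:enlarge}).
\end{itemize}

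The obstruction is modeled on Ioana's theorem that
$\mathbb F_2\times\mathbb F_2$ is not Hilbert--Schmidt stable
\cite{Ioana1}, recently strengthened to a failure of the local
lifting property \cite{Ioana2,Ma}. From \cite{Ioana1} we take the
idea of playing a weak deformation of many qubits against a spectral
gap. These theorems concern almost commuting matrices and are not
used below. Our contribution is to show that double Markovity forces
such commutation relations through a single qutrit, and to prove a
direct bound with an explicit constant and rate that tolerates
arbitrary ancillas. The graphs we use are $\mathbb Z_2$-homology
covers, which Arzhantseva, Guentner, and \v{S}pakula used to
separate coarse embeddability from property~A \cite{AGS}.

Section~\ref{sec:prelim} defines the distance and collects the cited
results, Section~\ref{sec:blocks} proves the block theorem and the
lower bound, and Section~\ref{sec:app} treats the examples and the
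qubit case. All systems are finite dimensional, entropies are in
bits, and identity tensor factors are often suppressed.

\section{Preliminaries}\label{sec:prelim}
\subsection{Distance to the double Markov states}
Throughout, $Y=BCD$ and $m=\dim\cH_D$. We write $\cL(\cH)$ for the
operators on $\cH$. When $\dim\cH_A=m$, we put
$|\Phi\rangle=m^{-1/2}\sum_l|l\rangle_A|l\rangle_D$ and
$\Phi=\proj\Phi$.

\begin{definition}\label{def:distance}
For a state $\rho_{ABCD}$, let
\[
 \Delta(\rho):=\inf\tfrac12
 \bigl\|\rho\otimes\zeta_{B_0C_0}-\sigma_{A'B'C'D}\bigr\|_1 .
\]
The infimum runs over all ancillary states $\zeta_{B_0C_0}$, all
spaces $\cH_{A'}\supseteq\cH_A$, $\cH_{B'}\supseteq\cH_{BB_0}$,
$\cH_{C'}\supseteq\cH_{CC_0}$, and all double Markov states
$\sigma_{A'B'C'D}$.
\end{definition}

A lower bound on $\Delta(\rho)$ is in particular a lower bound on the
distance to the double Markov states on the original spaces.

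\subsection{The common sufficient algebra}
We use the structure theorem of Hayashi and Zhao in the following
form.

\begin{proposition}[{\cite[Theorem~1 and Section~III-B]{HZ2}}]
\label{prop:HZ}
Let $\sigma_{ABCD}$ be double Markov, and let $P_Y$ project onto the
support of $\sigma_Y$. There is a Koashi--Imoto decomposition
\begin{equation}
 P_Y\cH_Y=\bigoplus_jL_j\otimes R_j,\qquad
 \sigma=\bigoplus_jp_j\,\sigma_{AL_j}\otimes\tau_j,
 \label{eq:KI}
\end{equation}
and there are $*$-homomorphisms $\pi_{BD}$ and $\pi_{CD}$ from
$\mathcal M_{\mathrm{com}}=\bigoplus_j\cL(L_j)\otimes I_{R_j}$ into
$\cL(\cH_{BD})$ and $\cL(\cH_{CD})$ such that
\begin{equation}
 \pi_{BD}(x)\psi=x\psi=\pi_{CD}(x)\psi
 \label{eq:realize}
\end{equation}
for all $x\in\mathcal M_{\mathrm{com}}$ and $\psi\in P_Y\cH_Y$.
\end{proposition}

Each map $\pi$ is the inverse of a compression isomorphism in
\cite{HZ2}, so $P_Y\pi(x)P_Y=x$. This gives \eqref{eq:realize}
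because
$\|\pi(x)\psi\|^2=\langle\psi,\pi(x^*x)\psi\rangle=\|x\psi\|^2$.

\begin{lemma}\label{lem:projection}
If $\sigma$ is double Markov, there is a channel $\mathcal P$ on $Y$
that fixes $\sigma$ and maps every state on $AY$, for every system
$A$, to a double Markov state.
\end{lemma}

\begin{proof}
Let $\Pi_j$ project onto $L_j\otimes R_j$, and put
\[
 \mathcal P(t)=\bigoplus_j\Tr_{R_j}(\Pi_jt\Pi_j)\otimes\tau_j
 +\Tr[(I-P_Y)t]\,\sigma_Y .
\]
This channel fixes $\sigma$, and each output has the form
$\bigoplus_j\sigma'_{AL_j}\otimes\tau_j$ with $\sigma'_{AL_j}\geq0$.
Complete the trace adjoint of $\pi_{BD}$ to a channel from $BD$ to
$\bigoplus_jL_j$. By \eqref{eq:realize}, it turns the $ABD$ marginal
of this output into $\bigoplus_j\sigma'_{AL_j}$. Appending $\tau_j$
recovers the output, so $I(A;BD)=I(A;Y)$ by data processing. The
same holds for $CD$.
\end{proof}

\subsection{Regular graphs and the discrete cube}
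\label{subsec:facts}
Fix $m\geq3$ and $\epsilon>0$. We need four published facts.
\begin{enumerate}
 \item[(F1)] With probability tending to one as the even integer $n$
 grows, a random simple $m$-regular graph on $n$ vertices has two
 properties. All eigenvalues but the largest have modulus at most
 $2\sqrt{m-1}+\epsilon$ \cite{Friedman}, and every ball of radius
 $\lfloor\frac15\log_{m-1}n\rfloor$ contains at most one cycle
 \cite{LS}.
 \item[(F2)] Consider $m$-regular graphs on $n\to\infty$ vertices in
 which every ball of radius $r$ contains at most one cycle, where
 $r/(\log\log n)^2\to\infty$. With probability tending to one, a
 uniformly random signing of the edges gives an adjacency matrix of
 norm at most $2\sqrt{m-1}+\epsilon$ \cite{MOP}.
 \item[(F3)] If two subsets of $\{\pm1\}^k$ are at Hamming distance
 at least $h$, the product of their uniform probabilities is at most
 $e^{-h^2/k}$. This follows by applying both tails of the bounded
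 differences inequality \cite{McDiarmid} to the distance from one of
 the sets.
 \item[(F4)] A real polynomial $F$ of degree at most $r$ on
 $\{\pm1\}^k$ satisfies $\E F^4\leq9^r(\E F^2)^2$. This is Bonami's
 lemma \cite[Chapter~9]{ODonnell}.
\end{enumerate}

\section{Full blocks and a lower bound on the distance}
\label{sec:blocks}
\subsection{Blocks of maximal dimension}
Call the block $j$ in \eqref{eq:KI} \emph{full} if $\dim L_j=m$. Let
$\mathcal B_j\subseteq\cH_B$ and $\mathcal C_j\subseteq\cH_C$ be the
smallest subspaces with
$L_j\otimes R_j\subseteq\mathcal B_j\otimes\mathcal C_j\otimes\cH_D$.

\begin{theorem}[Rigidity of full blocks]\label{thm:blocks}
Let $\sigma$ be double Markov. Then $\dim L_j\leq m$ for every $j$.
The spaces $\mathcal B_j$ of distinct full blocks are orthogonal,
and so are the spaces $\mathcal C_j$. For a full block, identify
$L_j$ with $\cH_D$. Then the following hold.
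\begin{enumerate}
 \item There are a unitary $U$ on $\mathcal B_j\otimes\cH_D$ and an
 isometry $r\mapsto\xi_r$ from $R_j$ into
 $\mathcal B_j\otimes\mathcal C_j$ such that
 \[
  |l\rangle\otimes r=U(\xi_r\otimes|l\rangle)
  \qquad(1\leq l\leq m,\ r\in R_j).
 \]
 \item The entries $\langle d|U|l\rangle$ lie in a unital
 $*$-algebra $\mathcal U\subseteq\cL(\mathcal B_j)$ such that, for
 every unitary $w\in\mathcal U$, some unitary $w'$ on $\mathcal C_j$
 satisfies
 \begin{equation}
  (w\otimes w')\xi_r=\xi_r\qquad(r\in R_j).
  \label{eq:symmetry}
 \end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Fix any block and omit its index. The restrictions of $\pi_{BD}$ and
$\pi_{CD}$ to $\cL(L)$ have the forms $x\mapsto U(I\otimes x)U^*$
and $x\mapsto V(I\otimes x)V^*$, with isometries
\[
 U:B_1\otimes L\to\cH_{BD},\qquad V:C_1\otimes L\to\cH_{CD}.
\]
By \eqref{eq:realize}, $U^*$ and $V^*$ are isometric on $L\otimes R$
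and intertwine the actions of $\cL(L)$. Hence there are isometries
$r\mapsto\xi_r\in B_1\otimes\cH_C$ and
$r\mapsto\eta_r\in\cH_B\otimes C_1$ with
\begin{equation}
 |l\rangle\otimes r=U(\xi_r\otimes|l\rangle)
 =V(\eta_r\otimes|l\rangle).
 \label{eq:two-encodings}
\end{equation}
Shrink $B_1$ and $C_1$ to the smallest subspaces for which this makes
sense. The range of $U$ is then the support of the block on $BD$.
It lies in $\mathcal B\otimes\cH_D$ and in the range of
$\pi_{BD}(\Pi)$. Since $V$ does not act on $B$, the space
$\mathcal B$ is also the smallest one with
$\eta_r\in\mathcal B\otimes C_1$ for all $r$. The same statements
hold with the two regions exchanged.

Put $U_{dl}=\langle d|U|l\rangle$ and $V_{dl}=\langle d|V|l\rangle$.
Then \eqref{eq:two-encodings} reads $U_{dl}\xi_r=V_{dl}\eta_r$.
These operators act on different tensor factors, so for a unit
vector $r$,
\begin{equation}
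 \dim L=\sum_{d,l}\langle V_{dl}\eta_r,U_{dl}\xi_r\rangle
 =\sum_{d,l}\langle U_{dl}^*\eta_r,V_{dl}^*\xi_r\rangle .
 \label{eq:singleton}
\end{equation}
For each $d$ we have
\begin{equation}
 \sum_l\|U_{dl}^*\eta_r\|^2=\|U^*(\eta_r\otimes|d\rangle)\|^2\leq1,
 \label{eq:row}
\end{equation}
and likewise $\sum_l\|V_{dl}^*\xi_r\|^2\leq1$. The Cauchy--Schwarz
inequality in \eqref{eq:singleton} gives $\dim L\leq m$.

Now suppose the block is full. Equality then holds in
\eqref{eq:row} for all $d$ and all unit $r$. Thus the range of $U$
contains $\mathcal B\otimes\cH_D$, and hence equals it. The
projections $\pi_{BD}(\Pi_j)$ are mutually orthogonal, so the spaces
$\mathcal B_j$ of full blocks are orthogonal. The argument for $V$
and $\mathcal C_j$ is the same.

Equality in the Cauchy--Schwarz inequality also gives
$U_{dl}^*\eta_r=V_{dl}^*\xi_r$. Therefore
\begin{equation}
 U_{d'l'}^*U_{dl}\,\xi_r=V_{dl}U_{d'l'}^*\eta_r
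 =V_{dl}V_{d'l'}^*\,\xi_r .
 \label{eq:mirror}
\end{equation}
Consider the operators $a\in\cL(B_1)$ for which some
$b\in\cL(\mathcal C)$ satisfies $a\xi_r=b\xi_r$ and
$a^*\xi_r=b^*\xi_r$ for all $r$. They form a unital $*$-algebra
$\mathcal U$, since $a_1a_2$ is matched by $b_2b_1$. By
\eqref{eq:mirror}, it contains every $U_{d'l'}^*U_{dl}$. A unitary
in $\mathcal U$ is $w=e^{ia}$ with $a=a^*\in\mathcal U$. We may
replace the matching $b$ by its Hermitian part, and then
$w'=e^{-ib}$ satisfies \eqref{eq:symmetry}.

It remains to identify $B_1$ with $\mathcal B$ so that
$U_{dl}\in\mathcal U$. Let $t$ belong to the commutant
$\mathcal U'$. Then $t\otimes I$ commutes with every
$U^*(I\otimes|d'\rangle\langle d|)U$. Consequently
\[
 U(t\otimes I)U^*=\vartheta(t)\otimes I_D
\]
for a unital $*$-representation $\vartheta$ of $\mathcal U'$ on
$\mathcal B$. Taking traces gives $\Tr\vartheta(t)=\Tr t$.
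Representations with the same character are equivalent, so
$\vartheta(t)=FtF^*$ for a unitary $F:B_1\to\mathcal B$. Each
$F^*U_{dl}$ commutes with $\mathcal U'$ and thus lies in
$\mathcal U$. Identifying the two spaces through $F$ completes the
proof.
\end{proof}

\subsection{States made from controlled permutations}
Let $X$ be a set of size $N$, with permutations $u_1,\dots,u_m$ that
we also view as unitaries on $\mathbb C^X$. Let $\kappa$ be a
positive semidefinite matrix on $X$ with entries in $[0,1]$ and unit
diagonal. Take $\cH_B=\cH_C=\mathbb C^X$ and define
\begin{align*}
 \chi_{BC}&=\frac1N\sum_{x,x'}\kappa(x,x')|x,x\rangle\langle x',x'|,\\
 T_{BD}&=\sum_lu_l\otimes\proj l_D .
\end{align*}
Thus $\chi$ is a partly dephased maximally entangled state. For a
state $\omega_{AD}$, put
\begin{equation}
 \rho[\omega]:=T_{BD}(\omega_{AD}\otimes\chi_{BC})T_{BD}^* .
 \label{eq:family}
\end{equation}
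Undoing $T_{BD}$ shows that $I(A;C\mid BD)=0$ for these states. The
four-qubit state of \cite{HZ2} is $\rho[\Phi]$ for the two
permutations of a two-point set and $\kappa\equiv1$, up to Hadamard
gates on $A$ and $D$.

Let $W=\frac1m\sum_lu_l$, let $M_\kappa$ be pointwise multiplication
by $\kappa$ on $\ell^2(X\times X)$, and set
\begin{equation}
 \lambda:=\|(W\otimes W)M_\kappa\|^{1/2}.
 \label{eq:lambda}
\end{equation}

\begin{theorem}[Spectral lower bound]\label{thm:lower}
For every choice of $X$, $u_1,\dots,u_m$, and $\kappa$ as above,
\[
 \Delta(\rho[\Phi])\geq\frac{1-\lambda}{m+1}.
\]
\end{theorem}

\begin{proof}
Take $\zeta$ and $\sigma$ as in Definition~\ref{def:distance}. Put
$\bar\rho=\rho[\Phi]\otimes\zeta$ and
$\delta=\frac12\|\bar\rho-\sigma\|_1$, and decompose $\sigma$ as in
\eqref{eq:KI}. Let $t_j$ be the largest eigenvalue of
$\sigma_{A'L_j}$, with unit eigenvector $\phi_j$. Define
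\[
 Q_j=\proj{\phi_j}\otimes I_{R_j},\qquad
 Q=\sum_{j\text{ full}}Q_j,
\]
and $a=\Tr(Q\sigma)=\sum_{j\text{ full}}p_jt_j$. We prove
\begin{equation}
 m\delta\geq1-a,\qquad \delta\geq a-\lambda .
 \label{eq:two-tests}
\end{equation}
The theorem follows by adding these inequalities.

For the first one, extend each $u_l$ to $\cH_{B'}$, letting it act
trivially on $B_0$ and on the added levels. The projection
$G=T_{BD}(\Phi\otimes I_{B'C'})T_{BD}^*$ satisfies
$\Tr(G\bar\rho)=1$ and $\Tr_{A'}G=I/m$. Using
$\sigma_{A'L_j}\leq t_jI$ and Theorem~\ref{thm:blocks}, we obtain
\[
 \Tr(G\sigma)\leq\sum_jp_jt_j\frac{\dim L_j}{m}
 \leq a+\frac{m-1}{m}(1-a).
\]
Hence $\delta\geq(1-a)/m$.

For the second one, it suffices to show $\Tr(Q\bar\rho)\leq\lambda$.
With $Q$ fixed this quantity is linear in $\zeta$, so we may take
$\zeta$ pure. Replace $X$ by its product with the index set of a
Schmidt decomposition of $\zeta$, and let $u_l$ and $\kappa$ ignore
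the new coordinate. This leaves $\lambda$ unchanged. In the order
$A',B',C',D$ we now have
\begin{multline}
 \bar\rho=\frac1m\sum_{l,l',x,x'}\sqrt{q_xq_{x'}}\,\kappa(x,x')\\
 \times|l,u_lx,x,l\rangle\langle l',u_{l'}x',x',l'|,
 \label{eq:weighted}
\end{multline}
where $q$ is a probability vector invariant under every $u_l$.

Fix a full block $j$, with $U$, $\xi_r$, and $\mathcal U$ from
Theorem~\ref{thm:blocks}. Operators on $\mathcal B_j$ and
$\mathcal C_j$ are extended by zero. The pairs of unitaries $(w,w')$
with $w\in\mathcal U$ that satisfy \eqref{eq:symmetry} form a
compact group. Let $\E$ denote its Haar average. Every unitary of
$\mathcal U$ occurs as a first coordinate, so $w$ is Haar
distributed on the unitary group of $\mathcal U$. The operator
$\E(w\otimes w')$ is an orthogonal projection that fixes every
$\xi_r$. Therefore
\begin{equation}
 Q_j\leq U\bigl(\proj{\phi_j}\otimes\E(w\otimes w')\bigr)U^* .
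 \label{eq:twirl}
\end{equation}

Put $\phi_{jl}=\langle l|_{A'}\phi_j\in\cH_D$,
$\alpha_l=\|\phi_{jl}\|$, and $Z_l=\langle l|U|\phi_{jl}\rangle$.
Then $Z_l\in\mathcal U$, $\|Z_l\|\leq\alpha_l$, and
$\sum_l\alpha_l^2\leq1$. Equations \eqref{eq:weighted} and
\eqref{eq:twirl} give
\begin{multline}
 \Tr(Q_j\bar\rho)\leq\frac1m\sum_{l,l',x,x'}
 \sqrt{q_xq_{x'}}\,\kappa(x,x')\\
 \times\E\bigl[\langle u_lx|Z_lwZ_{l'}^*|u_{l'}x'\rangle
 \langle x|w'|x'\rangle\bigr].
 \label{eq:expanded}
\end{multline}
Define nonnegative functions on $X\times X$ by
\begin{align*}
 f_j(x,x')^2&=\sqrt{q_xq_{x'}}\;\E|\langle x|w'|x'\rangle|^2,\\
 g_j(y,y')^2&=\sqrt{q_yq_{y'}}\;\E|\langle y|w|y'\rangle|^2 .
\end{align*}
By polar decomposition, a contraction in $\mathcal U$ is the mean of
two unitaries in $\mathcal U$. Minkowski's inequality and invariance
of Haar measure thus give
\[
 \E|\langle y|Z_lwZ_{l'}^*|y'\rangle|^2
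 \leq\alpha_l^2\alpha_{l'}^2\,\E|\langle y|w|y'\rangle|^2 .
\]
Apply the Cauchy--Schwarz inequality to the average in
\eqref{eq:expanded}, and use the invariance of $q$. The result is
\[
 \Tr(Q_j\bar\rho)\leq\frac1m\sum_{l,l'}\alpha_l\alpha_{l'}c_{ll'},
 \quad
 c_{ll'}=\langle g_j,(u_l\otimes u_{l'})M_\kappa f_j\rangle .
\]
We have $0\leq c_{ll'}\leq\|f_j\|\|g_j\|$, and \eqref{eq:lambda}
gives $\sum_{l,l'}c_{ll'}\leq m^2\lambda^2\|f_j\|\|g_j\|$. Hence
\begin{equation}
 \Tr(Q_j\bar\rho)\leq\frac1m\Bigl(\sum_{l,l'}c_{ll'}^2\Bigr)^{1/2}
 \leq\lambda\|f_j\|\|g_j\| .
 \label{eq:one-block}
\end{equation}

Finally, $\sqrt{q_yq_{y'}}\leq(q_y+q_{y'})/2$, and $ww^*=w^*w$ is
the projection $P_{\mathcal B_j}$ onto $\mathcal B_j$. Thus
\[
 \|g_j\|^2\leq\sum_yq_y\langle y|P_{\mathcal B_j}|y\rangle .
\]
Orthogonality of the $\mathcal B_j$ gives
$\sum_{j\text{ full}}\|g_j\|^2\leq1$, and in the same way
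$\sum_{j\text{ full}}\|f_j\|^2\leq1$. Summing \eqref{eq:one-block}
yields $\Tr(Q\bar\rho)\leq\lambda$, which proves
\eqref{eq:two-tests}.
\end{proof}

\section{Application to approximate double Markovity}
\label{sec:app}
\subsection{A covering graph}
To make $I(A;B\mid CD)$ small, we want $\kappa$ close to one on
nearby points of $X$. We must arrange this while keeping $\lambda$
away from one.

Let $b_1,\dots,b_m$ be permutations of $[n]=\{1,\dots,n\}$. Put
$k=mn$, and index the coordinates of $z\in\{0,1\}^k$ by pairs
$(l,v)\in[m]\times[n]$. Write $z^{l,v}$ for $z$ with that coordinate
flipped, and $|z-z'|$ for Hamming distance. For $0<\theta<1$, define
\begin{equation}
 \begin{gathered}
 X=[n]\times\{0,1\}^k,\qquad u_l(v,z)=(b_lv,z^{l,v}),\\
 \kappa\bigl((v,z),(v',z')\bigr)=\theta^{|z-z'|}.
 \end{gathered}
 \label{eq:cover}
\end{equation}
The matrix $\kappa$ is positive semidefinite, being the tensor
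product of an all-ones matrix and $k$ copies of
$\bigl(\begin{smallmatrix}1&\theta\\\theta&1\end{smallmatrix}\bigr)$.
The state $\chi$ consists of one maximally entangled pair of
dimension $n$ and $k$ Bell pairs, each with a phase error of
probability $(1-\theta)/2$.

\begin{lemma}\label{lem:graph}
Let $m\geq3$ and $2\sqrt{m-1}/m<\lambda_0<1$. There is $K>0$ such
that, for every large even $n$, some permutations $b_1,\dots,b_m$
give $\lambda\leq\lambda_0$ in \eqref{eq:cover} with
$\theta=e^{-K/k}$.
\end{lemma}

\begin{proof}
Fix $2\sqrt{m-1}/m<\beta_1<\beta_2<\beta_3<\lambda_0$. Take a graph
with the two properties in (F1). By K\"onig's theorem its adjacency
matrix is a sum of $m$ permutation matrices, which define the $b_l$.
For $s\in\{\pm1\}^k$, put
\[
 W_s=\frac1m\sum_{l,v}s_{l,v}|b_lv\rangle\langle v| .
\]
Then $\|W_s\|\leq1$, and $mW_s$ is the signed biadjacency matrix of
the bipartite double cover of the graph. A connected finite cover of
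a graph with at most one cycle has at most one cycle, so (F2)
applies to the double cover. Let $W_+$ be the matrix with all signs
positive, and let $J$ project onto the constant vectors. For large
$n$ and uniform $s$, we have
\begin{equation}
 \|W_+-J\|\leq\beta_1,\qquad
 \Pr\bigl[\|W_s\|\leq\beta_1\bigr]\geq\tfrac12 .
 \label{eq:base}
\end{equation}

We first show that signings with $\|W_s\|\geq\beta_2$ are
exponentially rare. For such an $s$, let $a$ be a real unit vector
with $W_s^*W_sa=\|W_s\|^2a$. Entrywise,
$|a|\leq\beta_2^{-2t}W_+^{2t}|a|$ for every integer $t\geq1$. For
$V\subseteq[n]$ with $|V|\leq\gamma n$, \eqref{eq:base} therefore
gives
\[
 \|a\mathbf 1_V\|\leq\beta_2^{-2t}\bigl(\sqrt\gamma+\beta_1^{2t}\bigr).
\]
Choose $t$ and then $\gamma>0$, independently of $n$, so that the
right side is less than $(\beta_2-\beta_1)/2$. If $s'$ differs from
$s$ in at most $\gamma n$ coordinates, then $W_s-W_{s'}$ has norm at
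most two and has at most $\gamma n$ nonzero columns. Hence
$\|W_{s'}a\|>\beta_1$. By (F3) and \eqref{eq:base},
\begin{equation}
 \Pr\bigl[\|W_s\|\geq\beta_2\bigr]\leq2e^{-ck},
 \qquad c=\gamma^2/m^2 .
 \label{eq:rare}
\end{equation}

Next put $r=\lfloor ck/4\rfloor$, and let $f$ be a real function on
$X$ supported where $|z|\leq r$. Its Fourier transform is
\[
 \hat f(s)=\sum_zf(\cdot,z)\prod_is_i^{z_i}\in\mathbb R^n .
\]
It satisfies $\E\|\hat f\|^2=\|f\|^2$ and
$\widehat{Wf}(s)=W_s\hat f(s)$. Each coordinate of $\hat f$ has
degree at most $r$. By (F4) and Minkowski's inequality,
$(\E\|\hat f\|^4)^{1/2}\leq3^r\|f\|^2$. Splitting the average
according to the event in \eqref{eq:rare}, we get
\begin{equation}
 \|Wf\|^2\leq\bigl(\beta_2^2+\sqrt2\,3^re^{-ck/2}\bigr)\|f\|^2
 \leq\beta_3^2\|f\|^2
 \label{eq:ball}
\end{equation}
for large $n$, since $3^{1/4}<e^{1/2}$. The matrix $W$ is real and
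commutes with translations of $z$ modulo two. So \eqref{eq:ball}
also holds for complex $f$ and for Hamming balls with any center.

Finally, let $h\in\ell^2(X\times X)$ be a unit vector. Write
$M_\kappa h=h_1+h_2$, where $h_1$ is the restriction to
$|z-z'|\leq r-1$. Then $\|h_1\|\leq1$ and $\|h_2\|\leq\theta^r$.
Applying \eqref{eq:ball} in the first variable gives
$\|(W\otimes I)h_1\|\leq\beta_3$. This function is supported where
$|z-z'|\leq r$, so \eqref{eq:ball} applies again in the second
variable. For large $n$ we conclude that
\[
 \lambda^2\leq\beta_3^2+\theta^r\leq\beta_3^2+e^{-Kc/5}.
\]
This is at most $\lambda_0^2$ for a sufficiently large constant $K$.
\end{proof}

\subsection{A counterexample}

\begin{theorem}[Instability with a fixed overlap]\label{thm:main}
Let $m\geq3$ and $0<\delta<\delta_m$, with $\delta_m$ as in
\eqref{eq:delta}. For infinitely many $N$ there is a state
$\rho_{ABCD}$, with $A,D$ of dimension $m$ and $B,C$ of dimension
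$N$, that has the following properties.
\begin{enumerate}
 \item $I(A;BD)_\rho=2\log m$, $I(A;C\mid BD)_\rho=0$, and
 $I(A;B\mid CD)_\rho=O(\log\log N/\log N)$.
 \item Some state on the same spaces with $I(A;B\mid CD)=0$ is
 within trace distance $O((\log N)^{-1/2})$ of $\rho$.
 \item $\Delta(\rho)\geq\delta$.
\end{enumerate}
The implied constants depend only on $m$ and $\delta$.
\end{theorem}

\begin{proof}
Use Lemma~\ref{lem:graph} with $\lambda_0=1-(m+1)\delta$, and take
$\rho=\rho[\Phi]$. Theorem~\ref{thm:lower} gives the third property.
Since $N=n2^k$, we have $1-\theta^2=O(1/\log N)$.

Let $T_{CD}$ be the controlled permutation acting on $C$ in place of
$B$. For any $\omega_{AD}$, the passage from $\omega$ to
$T_{CD}\rho[\omega]T_{CD}^*$ sends $|l\rangle\langle l'|_D$ to
\begin{equation}
 \frac1N\sum_{y,y'}\kappa(u_l^{-1}y,u_{l'}^{-1}y')
 |y,y,l\rangle\langle y',y',l'| .
 \label{eq:decode}
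\end{equation}
Tracing out $B$ sets $y=y'$. For $l\neq l'$, the strings in
$u_l^{-1}y$ and $u_{l'}^{-1}y$ differ in exactly two coordinates.
The resulting state on $ACD$ is therefore
$\mathcal N(\omega)\otimes I_C/N$, where the channel $\mathcal N$
multiplies off-diagonal entries on $D$ by $\theta^2$. Since
$I(A;BCD)_{\rho[\omega]}=I(A;BD)_{\rho[\omega]}=I(A;D)_\omega$, the
chain rule gives
\begin{equation}
 I(A;B\mid CD)_{\rho[\omega]}
 =I(A;D)_\omega-I(A;D)_{\mathcal N(\omega)} .
 \label{eq:CMI}
\end{equation}
For $\omega=\Phi$ this is the entropy of $\mathcal N(\Phi)$. Its
nonzero eigenvalues are $(1-\theta^2)/m$, with multiplicity $m-1$,
and $(1+(m-1)\theta^2)/m$. This proves the first property.

Choose real unit vectors $e_x$ in a system $E$ with Gram matrix
$\kappa$. By \eqref{eq:decode}, the state $T_{CD}\rho T_{CD}^*$ has
the purification
\[
 (mN)^{-1/2}\sum_{l,y}|l,y,y,l\rangle\otimes e_{u_l^{-1}y}.
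\]
Replacing $e_{u_l^{-1}y}$ by $e_y$ gives a purification of
$\Phi\otimes\chi$, and the two vectors have inner product $\theta$.
Thus $\rho$ is within trace distance $\sqrt{1-\theta^2}$ of
$T_{CD}^*(\Phi\otimes\chi)T_{CD}$, which satisfies
$I(A;B\mid CD)=0$.
\end{proof}

\begin{remark}\label{rem:enlarge}
These states can be rounded if $D$ is enlarged. Purify $\rho$ by
$\psi=(mN)^{-1/2}\sum_{l,x}|l,u_lx,x,l\rangle\otimes e_x$. Its $ACE$
marginal is a product of $I_A/m$ with a state on $CE$. Its $ABE$
marginal is $\frac1m\sum_l\proj l\otimes\gamma_l$, where
\[
 \gamma_l=\frac1N\sum_x\proj{u_lx}\otimes\proj{e_x}.
\]
Define $\gamma_0$ by the same formula with the identity permutation.
All these states have the same $E$ marginal, and
$\Gamma=\sum_l|\gamma_l-\gamma_0|$ has trace $2m\sqrt{1-\theta^2}$.
Fix $x_0\in X$. Using only new levels of $D$, let $\psi'$ purify the
positive operator
\[
 \frac1m\sum_l\proj l_A\otimes(\Gamma+\gamma_0-\gamma_l)_{BE}
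 \otimes\proj{x_0}_C .
\]
In the normalization of $\psi+\psi'$, the system $A$ is independent
of $BE$ and of $CE$. For a pure state,
$I(A;B\mid CD)=I(A;B\mid E)$ and $I(A;C\mid BD)=I(A;C\mid E)$, so
its $ABCD$ marginal is double Markov. The change is small because
$\|\psi'\|^2=\Tr\Gamma\to0$.
\end{remark}

\subsection{One classical bit}
The argument needs a full common algebra, and two noncommuting
conditional states are enough to produce one.

\begin{proposition}\label{prop:bit}
For every $m\geq3$ there is $c_m>0$ with the following property. For
infinitely many $N$, some state $\hat\rho$ with $A$ a classical bit,
$D$ of dimension $m$, and $B,C$ of dimension $N$ satisfies
$\Delta(\hat\rho)\geq c_m$ and
\[
 I(A;C\mid BD)_{\hat\rho}=0,\qquad
 I(A;B\mid CD)_{\hat\rho}=O(1/\log N).
\]
\end{proposition}

\begin{proof}
Let $\omega_0$ be a diagonal state on $D$ with distinct positive
eigenvalues. Let $\omega_1=\frac12(I/m+\proj+)$, where $|+\rangle$
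is the uniform superposition. These states have no common nontrivial
invariant subspace. Their Koashi--Imoto decomposition thus has one
block with trivial right factor, and the identity is the only
channel on $D$ that fixes both \cite{KI}.

Put $\omega=\frac12\sum_a\proj a\otimes\omega_a$ and
$\hat\rho=\rho[\omega]$, using the data of Theorem~\ref{thm:main}
for $\delta=\delta_m/2$. Entropy is smooth on positive definite
states, so \eqref{eq:CMI} is $O(1-\theta^2)=O(1/\log N)$.

Suppose $\Delta(\hat\rho)\to0$ along a subsequence. Choose ancillas
$\zeta$ and double Markov states $\sigma$ with
$\hat\rho\otimes\zeta-\sigma\to0$. All limits in this proof are in
trace norm. Let $\mathcal P$ be the channel of
Lemma~\ref{lem:projection} for $\sigma$. Put
$\bar\chi=\chi\otimes\zeta$, extend $T_{BD}$ as before, and define a
channel from $D$ to $DB'C'$ by
\[
 \Lambda(t)=T_{BD}^*\,
 \mathcal P\bigl(T_{BD}(t\otimes\bar\chi)T_{BD}^*\bigr)\,T_{BD}.
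\]
Since $\mathcal P$ fixes $\sigma$ and contracts trace distance,
\begin{equation}
 \Lambda(\omega_a)-\omega_a\otimes\bar\chi\to0\qquad(a=0,1).
 \label{eq:fixes}
\end{equation}

The channels $\Tr_{B'C'}\circ\Lambda$ act on the fixed system $D$.
Every limit point fixes $\omega_0$ and $\omega_1$, so they converge
to the identity. Because $\Phi$ is pure, there are states
$\chi'_{B'C'}$ with
\[
 (\operatorname{id}\otimes\Lambda)(\Phi)-\Phi\otimes\chi'\to0 .
\]
The input dimension is fixed, so this also gives
$\Lambda(\omega_0)-\omega_0\otimes\chi'\to0$. Comparison with
\eqref{eq:fixes} shows that $\chi'-\bar\chi\to0$. Hence
\[
 (\operatorname{id}\otimes\mathcal P)(\rho[\Phi]\otimes\zeta)
 -\rho[\Phi]\otimes\zeta\to0 .
\]
The first term is double Markov by Lemma~\ref{lem:projection}. This
contradicts Theorem~\ref{thm:main}, so
$\liminf\Delta(\hat\rho)>0$.
\end{proof}

\subsection{A qubit overlap}
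In Theorem~\ref{thm:main}, both $I(A;BD)$ and $I(A;CD)$ tend to
$2\log m$. No such example exists for $m=2$. The commutativity used
below is a state-dependent version of the fact that the
trace-preserving quantum automorphism group of $M_2$ is the ordinary
group $SO(3)$ \cite{Banica}.

\begin{proposition}\label{prop:qubit}
Let $\rho_n$ be states with qubits $A,D$ and with $B,C$ of arbitrary
finite dimensions. If $I(A;BD)_{\rho_n}\to2$ and
$I(A;CD)_{\rho_n}\to2$, then $\Delta(\rho_n)\to0$.
\end{proposition}

\begin{proof}
We omit $n$ from the notation. Purify $\rho$ by a vector $\psi$ on
$ABCDE$. The identity $I(A;BD)+I(A;CE)=2S(A)$ gives $S(A)\to1$ and
$I(A;CE)\to0$, and similarly $I(A;BE)\to0$. After enlarging $B$ and
$C$, Pinsker's inequality and Uhlmann's theorem give unitaries $U$
on $BD$ and $V$ on $CD$, and unit vectors $\xi,\eta$ on $BCE$, with
\[
 \psi-U(|\Phi\rangle\otimes\xi)\to0,\qquad
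 \psi-V(|\Phi\rangle\otimes\eta)\to0 .
\]
Let $\mathsf q_0=I_D$, and let $\mathsf q_1,\mathsf q_2,\mathsf q_3$
be $i$ times the Pauli matrices. Write
$U=\sum_\mu U_\mu\otimes\mathsf q_\mu$ and
$V=\sum_\mu V_\mu\otimes\mathsf q_\mu$. The vectors
$|\Phi_\mu\rangle=\mathsf q_\mu|\Phi\rangle$ are orthonormal.

Fix a free ultrafilter and pass to the ultraproduct of the spaces
$\cH_{BCE}$. There $U_\mu\xi=V_\mu\eta$, and each $U_\mu$ commutes
with each $V_\nu$ and $V_\nu^*$. Unitarity gives
$\sum_\mu U_\mu^*U_\mu=\sum_\mu U_\mu U_\mu^*=I$, and the same for
$V$. As in \eqref{eq:singleton},
$\sum_\mu\langle U_\mu^*\eta,V_\mu^*\xi\rangle=1$. Equality in the
Cauchy--Schwarz inequality yields
\begin{equation}
 U_\mu\xi=V_\mu\eta,\qquad U_\mu^*\eta=V_\mu^*\xi .
 \label{eq:swap}
\end{equation}
It follows that
\[
 a_{\mu\nu}:=(U_\mu^*U_\nu-U_\nu^*U_\mu)\xi
 =(V_\nu V_\mu^*-V_\mu V_\nu^*)\xi .
\]
The relations $U^*U=I$ and $VV^*=I$ now give
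\[
 \sum_{\mu<\nu}a_{\mu\nu}\otimes\mathsf q_\mu^*\mathsf q_\nu=0,
 \qquad
 \sum_{\mu<\nu}a_{\mu\nu}\otimes\mathsf q_\nu\mathsf q_\mu^*=0 .
\]
The terms with $\mu=0$ agree in the two sums, and the other terms
have opposite signs. Each group of three matrices is linearly
independent, so all $a_{\mu\nu}$ vanish. Thus $U_\mu^*U_\nu\xi$ is
symmetric in $\mu,\nu$. The relations $UU^*=I$ and $V^*V=I$ show in
the same way that $U_\mu U_\nu^*\eta$ is symmetric.

Repeated use of \eqref{eq:swap} gives, for every odd $r$,
\[
 U_{\mu_r}\cdots U_{\mu_2}^*U_{\mu_1}\xi
 =V_{\mu_1}V_{\mu_2}^*\cdots V_{\mu_r}\eta ,
\]
where the stars alternate. This vector is symmetric in all its
indices. Indeed, to exchange two adjacent indices on the left,
convert the letters to their right by \eqref{eq:swap} and use one of
the two symmetries just proved. Let $\mathcal K$ be the closed span
of these vectors. Both $U_\mu U_\nu^*$ and $V_\mu V_\nu^*$ act on
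them by appending the indices $\mu,\nu$. Their common restrictions
$b_{\mu\nu}$ to $\mathcal K$ are therefore commuting self-adjoint
operators. The matrix $b=(b_{\mu\nu})$ is symmetric, has trace one,
and has vanishing $2\times2$ minors. Hence its joint spectrum
consists of matrices $xx^{\mathsf T}$ with $x$ a real unit vector.

For a real unit vector $y$, put
$|\Phi_y\rangle=\sum_\mu y_\mu|\Phi_\mu\rangle$. The limit vector
$\psi=\sum_\mu|\Phi_\mu\rangle\otimes U_\mu\xi$ is fixed by
$\sum_{\mu,\nu}|\Phi_\mu\rangle\langle\Phi_\nu|\otimes b_{\mu\nu}$.
Let $\mathbb P$ be the spectral distribution of $b$ in $\psi$. For
continuous $F$ we then have
\begin{equation}
 \bigl\langle\psi,(\proj{\Phi_y}\otimes F(b))\psi\bigr\rangle
 =\int\langle x,y\rangle^2F(xx^{\mathsf T})\,d\mathbb P .
 \label{eq:key}
\end{equation}

Given $\epsilon>0$, choose finitely many disjoint compact sets
$S_1,S_2,\dots$ of total probability at least $1-\epsilon$, and real
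unit vectors $y_i$ with $\langle x,y_i\rangle^2\geq1-\epsilon$ on
$S_i$. Choose a real polynomial $h$ with $|h-i|\leq1/4$ on $S_i$.
On the finite-dimensional spaces, let $H_B$ and $H_C$ be the
Hermitian parts of $h$ evaluated at $(U_\mu U_\nu^*)$ and at
$(V_\mu V_\nu^*)$, with any fixed ordering of products. Let $P_i$
and $P_i'$ be their spectral projections for the interval
$(i-\frac12,i+\frac12)$, and put
\[
 \Pi=\sum_i\proj{\Phi_{y_i}}\otimes P_i\otimes P_i' .
\]
The indicator of this interval dominates a nonnegative continuous
function equal to one on $[i-\frac14,i+\frac14]$. Continuous
functional calculus passes to the ultraproduct, where $H_B$ and
$H_C$ both restrict to $h(b)$ on $\mathcal K$. By \eqref{eq:key},
the limit of $\|\Pi\psi\|^2$ is at least $(1-\epsilon)^2$.

The matrix $\sum_\mu y_\mu\mathsf q_\mu$ is unitary for each real
unit $y$. In the normalization of $\Pi\psi$, either region can undo
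this unitary on $D$, controlled on $P_i$ or on $P_i'$, and obtain
$\Phi_{AD}$. So $I(A;BD)=I(A;CD)=2$, and the $ABCD$ marginal is
double Markov. Its trace distance from $\rho$ is at most
$(1-\|\Pi\psi\|^2)^{1/2}$. Hence
$\lim\Delta(\rho_n)\leq\sqrt{2\epsilon}$ along the ultrafilter. Both
$\epsilon$ and the ultrafilter were arbitrary.
\end{proof}

\section{Discussion}\label{sec:discussion}
When a block of the common algebra fills the overlap, exact double
Markovity makes a whole unitary group on $B$ reversible from $C$. In
our examples the individual permutations are almost reversible from
$C$, while long products of them accumulate dephasing. For three or
more permutations, expansion prevents a small change of the state
from removing this discrepancy.

Consequently, for $\dim\cH_D\geq3$, the structure theorem of
\cite{HZ2} has no rounding version that keeps $D$ and has an error
depending only on $A$, $D$, and the sum $\varepsilon$ of the two
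conditional mutual informations. By Proposition~\ref{prop:bit}, a
bound of the form $\Delta=O((\log N)^\alpha\varepsilon^\beta)$ with
$\beta>0$ needs $\alpha\geq\beta$, even for a bit and a qutrit. In
coding terms, there are subsystem codes with a logical qutrit and a
qutrit share that correct the loss of either other share almost
perfectly, and that remain far from every exact code with a qutrit
share.

These conclusions leave room for an approximate theory in which
\eqref{eq:realize} holds only approximately, or in which $D$ is
enlarged. We do not claim that the constant $\delta_m$ or the rate in
$N$ is optimal. For a qubit overlap, Proposition~\ref{prop:qubit}
covers only nearly maximal mutual information with a qubit $A$, and
we leave the general case open.

\end{document}
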